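# SHARP THRESHOLDS FOR THE ROBUSTNESS OF SQP FLOWS WITH RANDOM EQUALITY AND INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized constraints of the SQP method can be inconsistent, and robust variants avoid this difficulty by minimizing a regularized model of the violation. We compare the two approaches in continuous time, for $m\le n$ independent Kostlan constraints of fixed degree $D$ on the $n$-sphere, of which $p$ are inequalities. The regularized flow has the threshold $(n-m)^2\log3=2n\log D-4p\log 2$. Above it, almost every trajectory approaches the feasible set, and this set is connected. Below it, there are exponentially many infeasible local minimizers and feasible components, and we find the exponent. The Han–Powell flow has the larger threshold $(n-m)^2\log 3=n\log n$. Below it, an open set of starting points fails for every objective. Above it, for equality constraints, almost every trajectory approaches the set of Kuhn–Tucker points. The results hold with probability tending to one, outside lower-order windows around the thresholds. Convergence is proved for $D\ge2$ and failure for $D\ge5$.

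**Key words.** SQP method, inconsistent linearization, infeasible stationary point, random polynomials, phase transition

**AMS subject classifications.** 90C55, 65K10, 60G60, 14P10

## 1. Introduction.

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in E,\qquad c_i(x)\ge0,\ i\in I, \tag{1.1}$$

with $m$ constraints, $p=|I|$ of them inequalities. The Han–Powell direction at $x$ solves

$$\min\ \nabla f^Td+\tfrac12d^TBd\quad\text{s.t.}\quad c_i+\nabla c_i^Td=0,\ i\in E,\qquad c_i+\nabla c_i^Td\ge0,\ i\in I. \tag{1.2}$$

This subproblem may have no feasible point. Powell [18] therefore multiplies the values of the violated constraints by a factor $\mu\in[0,1]$. Burke and Han [5] and Liu and Yuan [13] instead reduce a norm of the linearized violation. The price is that their iterates may approach an infeasible stationary point.

Liu and Yuan motivate their algorithm by an example on which Powell's remedy fails, and they caution that the example is too special to support a general conclusion. Other failures of Newton-type directions were constructed by Powell [17], Wächter and Biegler [23], and Byrd, Marazzi, and Nocedal [6]. Examples leave two questions open. How many constraints can a typical problem have before the linearization becomes an obstacle to global convergence? And does the robust approach tolerate more?

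We answer these questions for continuous trajectories in the Kostlan model, in which the $c_i$ are independent Gaussian forms of degree $D$ on the sphere $S^n$. Let $k=n-m\ge0$, and put

$$\gamma=\frac{\log3}{4},\qquad \Sigma_n=\frac12\log D-\frac pn\log2-\gamma\frac{k^2}{n},\qquad \Gamma_n=\frac{k^2\log3}{n\log n}. \tag{1.3}$$

Violation is measured in the Euclidean norm. The following statements hold with probability tending to one as $n\to\infty$ with $D$ fixed.

- If $D\ge2$ and $\limsup\Sigma_n<0$, every infeasible stationary point is a saddle. The feasible set is nonempty and connected, and the regularized flow approaches it from almost every point (Theorem 4.1).
- If $D\ge5$ and $\liminf\Sigma_n>0$, the number of infeasible local minimizers and the number of feasible components are both $e^{n\Sigma_n+o(n)}$ (Theorem 5.6).
- If $D\ge2$, $I=\emptyset$, and $\liminf\Gamma_n>1$, almost every Han–Powell trajectory avoids inconsistency forever and approaches the set of Kuhn–Tucker points (Theorem 4.2).
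- If $D\ge5$ and $\limsup\Gamma_n<1$, there is an open set from which no Han–Powell trajectory approaches feasibility, whatever $f$ and $B$ are. When $I=\emptyset$, Powell's factor $\mu$ does not help (Theorem 5.7).

Thus, for $D\ge5$, the regularized flow needs order $\sqrt n$ spare variables, whereas the Han–Powell flow needs order $\sqrt{n\log n}$. With $p=0$, the first two statements also give the sharp threshold $k=\sqrt{2n\log D/\log3}$ for the connectedness of a random real algebraic set of dimension $k$.

The closest earlier result is due to Montanari and Subag [14]. They solve Kostlan equations in polynomial time when $k$ is a large constant times $\sqrt{n\log n}$, using a bound on the least Hessian eigenvalue of $\|c\|^2$ that is uniform on the sphere. We show that the logarithm is not needed to exclude infeasible local minimizers, but that it is needed for Newton trajectories, and we find both constants. Algorithmic thresholds for $m$ proportional to $n$ are studied in [15, 16], and related landscapes are treated by methods of physics in [9, 12].

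Several of our tools are borrowed. Counting critical points of given index by the Kac–Rice formula follows [2]. Dedieu and Malajovich [8] and Gayet and Welschinger [10] related expected numbers of minima and of components to the probability that a Gaussian matrix is definite. The constant $\gamma$ in that probability is due to Dean and Majumdar [7]. Subag [21] applied the second moment method to zero sets in high dimension, and the use of Sard's theorem on $c/\|c\|$ goes back to Smale [20]. The main additional ingredient is that kernels of the Jacobian decorrelate at distance about $n^{-1/4}$. This produces the logarithm in $\Gamma_n$ and makes the second moment method work for events of probability $e^{-\gamma k^2}$.

Section 2 defines the model and the flows. Section 3 studies stationary points and kernels. Global convergence is proved in section 4, and the matching obstructions in section 5. Section 6 records the limits of the results.

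## 2. The model and the two flows.

*Assumption* 2.1. The degree $D\ge2$ is fixed and $1\le m\le n$. The $c_i$ are independent centered Gaussian homogeneous polynomials on $R^{n+1}$ with $\mathbb E\,c_i(x)c_i(y)=\langle x,y\rangle^D$. The variable $x$ ranges over $S^n$, and directions at $x$ lie in $x^\perp$.

Let $(c_-)_i=c_i$ for $i\in E$ and $(c_-)_i=\min(c_i,0)$ for $i\in I$. The violation is $v=\|c_-\|$. An *infeasible stationary point* is a critical point of $v^2$ with $v>0$. For the Euclidean norm this agrees with [13, Definition 3.1].

Let $J(x)$ be the Jacobian of $c$ on $x^\perp$, and let $H_i(x)$ be the Euclidean Hessian of $c_i$ restricted to $x^\perp$. We write $\lambda\cdot H=\sum\lambda_iH_i$. The Hessian of $\langle\lambda,c\rangle$ on the sphere is

$$\lambda\cdot H-D\langle\lambda,c\rangle\,\mathrm{Id}. \tag{2.1}$$

The *Han–Powell flow* is $\dot x=d(x)$, where $d(x)$ solves (1.2). For a fixed $\nu>0$, the *regularized flow* is

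$$\dot x=\operatorname*{argmin}_{d\in x^\perp}\ \nu\|d\|^2+\|(c(x)+J(x)d)_-\|^2. \tag{2.2}$$

This Levenberg–Marquardt direction is a squared-norm counterpart of the feasibility subproblem (2.7) of [13].

DEFINITION 2.2. *A continuous path $x(t)$ is proportional if there are numbers $\theta(t)\in[0,1]$ such that*

$$c_i(x(t))=\theta(t)c_i(x(0)),\ i\in E,\qquad c_i(x(t))\ge\theta(t)c_i(x(0)),\ i\in I.$$

*A point is blocked if $v$ is bounded away from zero on the proportional paths starting there.*

Han–Powell trajectories are proportional, with $\theta=e^{-t}$, for every $f$ and $B$. When $I=\emptyset$, so are the trajectories of Powell's modification, with $\theta=\exp(-\int\mu)$.

We write w.h.p. for "with probability tending to one." An event is *negligible* if its probability is at most $e^{-\omega_nn\log n}$ with $\omega_n\to\infty$. The letters $b$ and $C$ denote positive constants that may depend on $D$ and on other fixed parameters. Throughout, $n$ is large, and singular values are listed in increasing order.

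At one point $x$, the objects $c$, $J$, and $H$ are independent. The entries of $c$ and $J$ are independent, with variances $1$ and $D$. Each $H_i$ is a GOE matrix, which we always normalize to have off-diagonal variance $D(D-1)$.

For two points $x\ne\pm y$, put $q=\langle x,y\rangle$ and $U=\{x,y\}^\perp$. Split $c$ according to its degree in the coordinates of $U$. The parts are independent. The values of $c$ belong to the part of degree zero, the restrictions $J_U$ to the part of degree one, and the restrictions $H_U$ to the part of degree two. Their corresponding entries at $x$ and $y$ have correlations

$$q^D,\qquad q^{D-1},\qquad q^{D-2}, \tag{2.3}$$

respectively. The full Jacobians $J(x)$ and $J(y)$ depend only on the first two parts. We put $N_x=\ker J_U(x)\subset\ker J(x)$, which has dimension $k-1$ when $k\ge1$.

The vector of standardized coefficients of $c$ has norm $O(n^{(D+1)/2})$ w.h.p. Hence, w.h.p., in every chart $z\mapsto(x+z)/\|x+z\|$ with $z\in x^\perp$ and $\|z\|\le1$,

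$$c\text{ and its first three derivatives have norm at most }L:=n^D. \tag{2.4}$$

Besides Gaussian concentration and eigenvalue interlacing, we use three known results.

**(F1)** (Szarek [22].) For an $N\times N$ standard Gaussian matrix, $i\le N/2$, and $\alpha>0$,

$$\mathbb P(\sigma_i>Ci/\sqrt N)\le Ce^{-bi^2},\qquad \mathbb P(\sigma_i\le\alpha i/\sqrt N)\le(C\alpha)^{i^2}.$$

**(F2)** ([4, 7].) Let $\pi_l$ be the probability that an $l\times l$ GOE matrix is positive definite, with $\pi_0=1$. Then $\log\pi_l=-(\gamma+o(1))l^2$. For each $\eta>0$ there is $\delta>0$ such that, for large $l$,

$$\mathbb P(\text{at most }\delta l\text{ eigenvalues lie below }-\delta\sqrt l)\le e^{-(\gamma-\eta)l^2}.$$

The last bound follows from the large deviation principle of [4]. The closed sets of spectral measures involved decrease to the set of measures on $[0,\infty)$, where the good rate function has minimum $\gamma$.

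**(F3)** (Hypercontractivity [11].) Let $\phi_j$ be the Hermite components of the indicator of an event of probability $P$ in a Gaussian space. For $0\le\rho\le1$,

$$\sum_j\rho^j\|\phi_j\|^2\le P^{2/(1+\rho)}.$$

Consequently, if two standard Gaussian vectors have cross-covariance of norm at most $\rho$, then events $A_1,A_2$ determined by them satisfy $\mathbb P(A_1\cap A_2)\le(\mathbb P(A_1)\mathbb P(A_2))^{1/(1+\rho)}$.

## 3. Stationary properties of random constraints.

For a nonempty set $S$ of $s$ constraints, define $G_S(x,\lambda)=\langle\lambda,c_S(x)\rangle$ on $S^n\times S^{s-1}$. Its critical points with value $w>0$ are the pairs in which $x$ is critical for $\|c_S\|$, $w=\|c_S(x)\|$, and $\lambda=c_S(x)/w$.

Let $A$ be the $(s-1)\times n$ matrix obtained by projecting $J_S$ onto $\lambda^\perp$. The $\lambda$-block of the Hessian of $G_S$ is $-w\,\mathrm{Id}$, and its Schur complement is

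$$M=\lambda\cdot H-Dw\,\mathrm{Id}+A^TA/w. \tag{3.1}$$

At a critical point, the Hessian of $\frac12\|c_S\|^2$ is $wM$.

LEMMA 3.1. *Almost surely, the active gradients are linearly independent at every feasible point. Almost surely, the infeasible stationary points are finite in number and nondegenerate, and no $c_i$ vanishes at any of them.*

*Proof.* The value and gradient of $G_S$ form a nondegenerate Gaussian vector at each point. Hence, almost surely, all critical points of $G_S$ are nondegenerate and have nonzero value [3, Chapter 6]. Nonzero critical values give linear independence of the gradients wherever $c_S=0$.

By the Kac–Rice formula, no critical point lies in the null set $\{\lambda_i=0\}$. The $c_i$ with $i\notin S$ are independent of $G_S$, so they do not vanish at its critical points either. Finally, every infeasible stationary point arises from the set $S=E\cup\{i\in I:c_i<0\}$. ∎

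In particular, the linearized constraints are consistent near the feasible set, so the singular stationary points of [13] almost surely do not occur.

LEMMA 3.2. *Let $\mathcal N$ be the number of infeasible stationary points of Morse index at most one. For each fixed $\eta\in(0,\gamma)$,*

$$\mathbb E\mathcal N\le\exp\big(n\Sigma_n+\eta k^2+o(n)\big)+\exp(-bn^{1.2}).$$

*Proof.* For $S\supset E$, let $\mathcal N_S$ count the critical points of $G_S$ with $w>0$ and $\operatorname{ind}M\le1$. Such a point contributes to $\mathcal N$ with violated set $S$ only if the $p$ inequality functions have prescribed signs there. Changing the sign of any $c_i$ preserves both the law of $c$ and the function $\|c_S\|$. Therefore

$$\mathbb E\mathcal N=2^{-p}\sum_S\mathbb E\mathcal N_S.$$

The gradient of $G_S$ is independent of $(w,A,\lambda\cdot H)$, and these three are mutually independent. The Kac–Rice formula [3] gives

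$$\mathbb E\mathcal N_S=\frac{|S^n|\,|S^{s-1}|}{(2\pi D)^{n/2}(2\pi)^{(s-1)/2}}\ \mathbb E\big[w^{s-1}|\det M|;\ w>0,\ \operatorname{ind}M\le1\big]. \tag{3.2}$$

Put $l=n-s+1>k$, $l_0=\lfloor n^{0.6}\rfloor$, and $h=\|\lambda\cdot H\|+Dw$. Hadamard's inequality in an eigenbasis of $A^TA$ gives

$$w^{s-1}|\det M|\le h^l\det(AA^T+wh\,\mathrm{Id}). \tag{3.3}$$

Suppose first that $l>l_0$ or $w>1$. Consider the span of the $l_0$ lowest eigenvectors of $A^TA$. On this span, $A^TA/w$ is zero in the first case. In the second case it is at most $Cn^{0.2}$, except with probability $Ce^{-bl_0^2}$, by (F1). The index condition then leaves $\lambda\cdot H$ at most one eigenvalue below $-Cn^{0.2}=-o(\sqrt{l_0})$ on the span. By (F2), this has probability at most $e^{-bn^{1.2}}$. The event $\|\lambda\cdot H\|>n^{0.6}$ obeys the same bound.

The second moment of (3.3) and the prefactor in (3.2) are at most $e^{Cn\log n}$, and there are at most $2^n$ sets $S$. By the Cauchy–Schwarz inequality, these cases contribute at most $e^{-bn^{1.2}}$ in total.

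It remains to consider $l\le l_0$, $w\le1$, and $h\le a:=2n^{0.6}$. There are $e^{o(n)}$ such sets $S$. Also $h^l\le e^{o(n)}$, and the prefactor in (3.2) is $D^{-n/2}e^{o(n)}/n!$. Expansion in principal minors gives

$$\mathbb E\det(AA^T+a\,\mathrm{Id})=\sum_i\binom{s-1}{i}a^iD^{s-1-i}\frac{n!}{(l+i)!}\le D^nn!\,e^{2\sqrt{na}}.$$

Given $A$, the index condition leaves $\lambda\cdot H$ at most one negative eigenvalue on the $l$-dimensional space $\ker A$. By (F2), this has probability at most $Ce^{-(\gamma-\eta)k^2}$. Multiplying these bounds proves the lemma. ∎

The next lemma locates the distance at which the kernel of the Jacobian changes.

LEMMA 3.3. *Fix $\eta\in(0,1/4)$. Let $2\le k\le\sqrt n\log n$, and let $x\ne\pm y$ be deterministic. The following statements hold outside negligible events, uniformly in $x$ and $y$.*

(i) *Suppose that $k\ge\frac12\sqrt{n\log n}$ and $1-q^2\le n^{-1/2-2\eta}$. Let $j=\lfloor\delta k\rfloor$ with $\delta\in(0,1/20)$ fixed. Then $N_x$ has a subspace of codimension at most $3j$ whose unit vectors lie within $n^{-\eta/3}$ of $N_y$.*

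(ii) *Suppose that $1-q^2\ge n^{-1/2+\eta}$. Then at most $n^{1/2-\eta/4}$ of the principal angles between $N_x$ and $N_y$ have cosine above $n^{-\eta/8}$.*

*Proof.* Put $X=J_U(x)/\sqrt D$ and $Y=J_U(y)/\sqrt D$. By (2.3), $Y-q^{D-1}X$ is $r$ times a standard Gaussian matrix independent of $X$, where

$$1-q^2\le r^2=1-q^{2D-2}\le D(1-q^2).$$

With respect to $U=N_x\oplus N_x^\perp$, write $Y=[\,rG,\ Y_1]$. The matrix $Y_1$ is square and almost surely invertible. Given $X$ and $Y_1$, the matrix $G$ is standard Gaussian.

(i) By (F1) and interlacing, outside a negligible event,

$$\sigma_i(Y)\ge\frac{i}{\sqrt n\log n}\quad(i\ge j),\qquad\text{and hence}\qquad\sigma_j(Y)\ge\frac1{\log n}. \tag{3.4}$$

Indeed, the failure probability is at most $n(C/\log n)^{j^2}$, and $j^2\ge bn\log n$.

Let $\Pi$ project onto the $2k$ lowest left singular directions of $Y_1$, and put $T=Y_1^{-1}(\mathrm{Id}-\Pi)$. Since $\sigma_i(Y_1)\ge\sigma_{i-k}(Y)$, (3.4) gives $\|T\|\le\log n$ and $k\|T\|_F^2\le2n\log^2n$. By Gaussian concentration, outside a negligible event,

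$$\max\{r\|TG\|_F,\ r\|\Pi G\|_F\}\le3r\sqrt n\log^2n\le n^{-\eta/2}\sqrt j.$$

So both $rTG$ and $r\Pi G$ have norm at most $n^{-\eta/2}$ on a subspace of $N_x$ of codimension at most $2j$.

For a unit vector $u$ in this subspace, put $\tilde u=u-rTGu$. Then $Y\tilde u=r\Pi Gu$. By (3.4), the component of $u$ along the right singular vectors of $Y$ belonging to $\sigma_{j+1},\dots,\sigma_m$ has norm at most $n^{-\eta/2}(1+\log n)$. Requiring $u$ to be orthogonal to those belonging to $\sigma_1,\dots,\sigma_j$ proves (i).

(ii) The space $N_y$ is the graph of $-rY_1^{-1}G$ over $N_x$. The tangents of the principal angles are therefore the singular values of $rY_1^{-1}G$.

Put $\epsilon=n^{-\eta/8}$, $j=\lfloor n^{1/2-\eta/4}\rfloor$, and $l=\lfloor b_0\epsilon^2r^2n\rfloor$, where $b_0$ is a small constant. Then $l\ge bn^{1/2+3\eta/4}$, so $l/k\to\infty$. By (F1) and interlacing, $\sigma_l(Y_1)\le\sigma_l(Y)\le Cl/\sqrt n$ outside a negligible event. Let $G'$ be the $l\times(k-1)$ standard Gaussian matrix obtained by projecting $G$ onto the $l$ lowest left singular directions of $Y_1$.

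If $j$ cosines exceed $\epsilon$, then $G'$ has $j$ singular values below $Cl/(\epsilon r\sqrt n)\le\sqrt l/4$. By Mirsky's inequality, $G'$ is then at Frobenius distance at least $\sqrt{jl}/4$ from the set $\{\sigma_1\ge\sqrt l/2\}$. That set has probability at least $1/2$. Gaussian concentration bounds the probability of this event by $e^{-jl/32}$, and $jl\ge bn^{1+\eta/2}$. ∎

LEMMA 3.4. *If $\liminf\Gamma_n>1$, then w.h.p. the form $\lambda\cdot H(x)$ has a negative eigenvalue on $\ker J(x)$ for every $x\in S^n$ and every unit vector $\lambda\in R^m$.*

*Proof.* The conclusion for a system implies the conclusion for its subsystems. By adding independent constraints, we may assume that $\Gamma_n\to1+\epsilon$ for some $\epsilon>0$. Choose $\eta\in(0,1/4)$ such that

$$(\gamma-\eta)(1+\epsilon)/\log3>1/4+\eta. \tag{3.5}$$

Let $\delta>0$ be small and put $j=\lfloor\delta k\rfloor$. Take two disjoint nets of $S^n$. The coarse net has mesh $n^{-1/4-\eta}$ and at most $\exp((1/4+\eta)n\log n+Cn)$ points. The fine net has mesh $L^{-3}$ and at most $e^{Cn\log n}$ points. Negligible events can be excluded at all net points at once.

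We use the following fact twice. A symmetric perturbation of Frobenius norm $o(k)$ is the sum of a matrix of rank $o(k)$ and a matrix of norm at most $\delta\sqrt k$.

*Coarse points.* Fix a coarse point $y$ and a unit vector $\lambda$. By (F2), if $\delta$ is small, the form $\lambda\cdot H(y)$ has at least $11j$ eigenvalues below $-3\delta\sqrt k$ on $\ker J(y)$, except with probability $e^{-(\gamma-\eta)k^2}$. A net of $\lambda$'s with mesh $\log^{-2}n$ has $e^{o(n\log n)}$ points. By (3.5), the statement holds w.h.p. for all coarse $y$ and all $\lambda$ in this net.

The linear map $\lambda\mapsto\lambda\cdot H(y)|_{\ker J(y)}$, with the Frobenius norm on its range, has norm at most $k\log n$ outside a negligible event. Hence, for every unit $\lambda$, at least $10j$ eigenvalues lie below $-2\delta\sqrt k$.

*Fine points.* Let $x$ be a fine point and $y$ a nearest coarse point. Lemma 3.3(i) supplies orthonormal frames $O_x$ in $N_x$ and $O_y$ in $N_y$, each with $k-1-3j$ columns, such that $\|O_x-O_y\|\le2n^{-\eta/3}$. These frames are independent of $H_U$. Given the frames, the matrices

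$$O_x^TH_i(x)O_x-O_y^TH_i(y)O_y,\qquad i=1,\dots,m,$$

are independent and centered Gaussian. By (2.3), their covariance operators have norm $O(n^{-2\eta/3})$. Outside a negligible event, all their combinations with unit coefficient vector $\lambda$ therefore have Frobenius norm at most $Cn^{-\eta/3}\sqrt n\log n=o(k)$. It follows that $\lambda\cdot H(x)$ has at least $6j$ eigenvalues below $-\delta\sqrt k$ on $\ker J(x)$.

*All points.* Suppose that $\lambda\cdot H(x^*)$ is positive semidefinite on $\ker J(x^*)$. Let $x$ be a nearest fine point, and identify the tangent spaces by the rotation from $x^*$ to $x$. By (2.4), both $J$ and $\lambda\cdot H$ change by $O(L^{-2})$. As in (3.4), we may assume $\sigma_j(J(x))\ge1/\log n$.

The vectors of $\ker J(x^*)$ orthogonal to the right singular vectors belonging to $\sigma_1(J(x)),\dots,\sigma_j(J(x))$ form a space of dimension at least $k-j$. Its unit vectors lie within $CL^{-2}\log n$ of $\ker J(x)$. So $\lambda\cdot H(x)$ has at most $j$ eigenvalues below $-1$ on $\ker J(x)$, which is a contradiction. ∎

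## 4. Global convergence.

Let $\mathcal C$ be the number of connected components of the feasible set. For small $a>0$, the set $\{v\le a\}$ has at least $\mathcal C$ components. The function $v^2$ has a Lipschitz gradient. By Lemma 3.1, it is smooth and nondegenerate at its critical points of positive value. As $a$ increases, each such point attaches a cell whose dimension is its index. Only a 1-cell can lower the number of components, and it lowers it by at most one. Since $S^n$ is connected,

$$\mathcal C\le1+\mathcal N. \tag{4.1}$$

THEOREM 4.1. *Under Assumption* 2.1, *suppose that $\limsup\Sigma_n<0$. Then w.h.p. every infeasible stationary point has index at least two, and the feasible set is nonempty and connected. Moreover, for every $\nu>0$, the flow* (2.2) *satisfies $v(x(t))\to0$ from almost every starting point.*

*Proof.* Lemma 3.2 with small $\eta$ gives $\mathcal N=0$ w.h.p. The global minimum of $v$ is then zero, and (4.1) gives connectedness.

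The objective in (2.2) is strongly convex, and its gradient is locally Lipschitz in $(x,d)$. Hence the direction $d(x)$ is Lipschitz. Convexity gives $\langle\nabla v^2,d\rangle\le-\nu\|d\|^2$, and $d=0$ only where $\nabla v^2=0$. A trajectory on which $v$ does not tend to zero must therefore converge to one of the finitely many infeasible stationary points.

Near such a point, with violated set $S$,

$$d=-\tfrac12(J_S^TJ_S+\nu\,\mathrm{Id})^{-1}\nabla v^2.$$

This equilibrium is hyperbolic and has an unstable direction. Its local stable manifold is a null set. The flow maps are bi-Lipschitz, so its global stable set is null as well. ∎

THEOREM 4.2. *Under Assumption* 2.1, *suppose that $\liminf\Gamma_n>1$. Then w.h.p. the following statements hold.*

(i) *Let $I=\emptyset$. For every smooth $f$ and every smooth positive definite field $B(x)$, almost every starting point gives a Han–Powell trajectory defined for all $t\ge0$. Along it, $J$ has full rank and $c(x(t))=e^{-t}c(x(0))$. All of its limit points are Kuhn–Tucker points.*

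(ii) *For any $I$, the blocked points form a null set.*

*Proof.* We work on the events of Lemmas 3.1 and 3.4. Statement (ii) follows from (i) by treating all constraints as equalities.

Let $u$ be a regular value of $c/\|c\|$. Its preimage $V_u$ is an analytic manifold of dimension $k+1$. Give $V_u$ the metric $B$, and let $h$ be the restriction of $\|c\|$ to it. At a point of $V_u$, the Jacobian $J$ has full rank exactly when $\nabla h\ne0$. The constraint $c+Jd=0$ says that $d$ is tangent to $V_u$ and that $\langle\nabla h,d\rangle=-h$. With gradients and inner products taken on $V_u$, the solution of (1.2) is thus

$$d=\frac{Y}{\|\nabla h\|^2},\qquad Y=-h\nabla h-\|\nabla h\|^2\nabla f+\langle\nabla h,\nabla f\rangle\nabla h.$$

The field $Y$ is smooth on all of $V_u$.

At a critical point of $h$, the multiplier rule gives $\lambda$ with $\lambda^TJ=0$ and $\langle\lambda,u\rangle=1$. The tangent space of $V_u$ there is $\ker J$. By (2.1), the Hessian of $h$ is the restriction of $\lambda\cdot H-Dh\,\mathrm{Id}$ to $\ker J$. It has a negative eigenvalue by Lemma 3.4. The linearization $-h\nabla^2h$ of $Y$ therefore has a positive eigenvalue.

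Suppose that a Han–Powell trajectory in $\{\nabla h\ne0\}$ ends at a finite time. The corresponding forward orbit of $Y$ stays in a compact set $\{h\ge a\}$ with $a>0$. On this set,

$$\langle\nabla h,Y\rangle=-h\|\nabla h\|^2,\qquad\|Y\|\le C\|\nabla h\|.$$

By Łojasiewicz's convergence theorem under this angle condition [1], the orbit converges to a critical point of $h$. The center-stable manifold theorem [19], applied on a countable cover of the critical set, shows that such orbits fill a null subset of $V_u$.

The map $c/\|c\|$ is a submersion almost everywhere. By the theorems of Sard and Fubini, almost every starting point in $S^n$ thus gives a trajectory defined for all $t\ge0$. Along it $\dot c=-c$.

Finally, $J$ has full rank on the feasible set. For large $t$ we therefore have $d=-g+O(e^{-t})$, where $g$ is the gradient of $f$ along $\ker J$ in the metric $B$. Hence $\frac{d}{dt}f=-\|g\|^2+O(e^{-t})$. So $\|g\|^2$ is integrable and uniformly continuous in $t$, and it tends to zero. ∎

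## 5. Local obstructions.

In this section $D\ge5$ and $k^2\le n\log n$. Put $\tau=L^{-20}$ and $r_0=L^{-8}$.

DEFINITION 5.1. *A point $x$ is a trap if $\sigma_1(J)\le\tau$ and $\sigma_2(J)\ge1/L$, and if a unit left singular vector $\lambda$ for $\sigma_1(J)$ satisfies the following conditions:*

(1) *$\lambda_i\le-1/L$ for $i\in I$;*

(2) *$\lambda\cdot H\ge(D+1)\mathrm{Id}$ on the $(k+1)$-dimensional space $K=\{z:Jz\in R\lambda\}$;*

(3) *either $\|c\|\le\tau$ and $\pm\langle\lambda,c\rangle\ge\tau/L$ (type $\pm$), or $\frac12\le\langle\lambda,c\rangle\le1$ (type $0$).*

LEMMA 5.2. *Assume* (2.4). *Let $x$ be a trap, and let $\mathcal B$ be the ball $\|z\|<r_0$ in the chart at $x$.*

(i) *For type $+$, $\mathcal B$ contains an infeasible local minimizer of $v$.*

(ii) *For type $-$, $\mathcal B$ contains a whole component of the feasible set.*

(iii) *For type $0$, all points near $x$ are blocked.*

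*Proof.* Regard $c$ as a function of $z$, and put $\Delta=c(z)-c(0)$. For $\|z\|\le r_0$ we have $\|\Delta\|\le L^{-7}$. By (2.1), the Hessian $Q$ of $\langle\lambda,c\rangle$ at $0$ is at least $\mathrm{Id}$ on $K$. If $z'$ is the component of $z$ orthogonal to $K$, then

$$\tfrac12Q(z,z)\ge\tfrac38\|z\|^2-3L^2\|z'\|^2,\qquad\|z'\|\le L\|Jz\|\le L\|\Delta\|+L^2\|z\|^2.$$

Taylor's formula now gives

$$\langle\lambda,\Delta\rangle+6L^4\|\Delta\|^2\ge\tfrac14\|z\|^2-\tau\|z\|\ge-\tau^2\qquad(\|z\|\le r_0). \tag{5.1}$$

We also have $6L^4\|\Delta\|^2\le6L^{-3}\|\Delta\|$. By condition (1), $\langle\lambda,w\rangle\le-\|w\|/L$ whenever $w\ge0$ is supported on $I$.

For types $\pm$, write $c(z)=c_-(z)+w$. The left side of (5.1) is then at most $2v(z)+2\tau$. Thus $v\ge r_0^2/10>v(0)$ on $\partial\mathcal B$. So $\partial\mathcal B$ is infeasible, and $v$ has a local minimizer in $\mathcal B$.

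(i) If $z\in\mathcal B$ were feasible, then $c(z)=w$ with $\|w\|\le2L^{-7}$. The left side of (5.1) would be at most

$$-\|w\|/L-\tau/L+12L^4(\|w\|^2+\tau^2)<-\tau^2.$$

This is impossible, so the minimizer is infeasible.

(ii) Fix a unit vector $u\in K$. For $0\le s\le r_0/2$, the contraction principle gives a continuous $z'(s)\in K^\perp$ such that

$$c(su+z'(s))\in R\lambda,\qquad\|z'(s)\|\le2L(\tau+Ls^2).$$

At $s=0$, the value of $\langle\lambda,c\rangle$ on this curve is at most $-\tau/L+4L^3\tau^2<0$. At $s=r_0/2$, it is at least $s^2/4-2\tau>0$. So $c$ has a zero in $\mathcal B$. Its feasible component cannot cross $\partial\mathcal B$.

(iii) Let $z_0\in\mathcal B$ satisfy $\|c(z_0)-c(0)\|<\tau$. On a proportional path from $z_0$,

$$\Delta=-(1-\theta)c(z_0)+w+(c(z_0)-c(0)),$$

where $w\ge0$ is supported on $I$. The left side of (5.1) is at most

$$-\frac{1-\theta}4-\frac{\|w\|}L+\tau+6L^{-3}\big((1-\theta)L+\|w\|+\tau\big)\le2\tau.$$

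Hence the path cannot reach $\partial\mathcal B$. Inside $\mathcal B$ we have $v\ge\langle\lambda,c\rangle\ge1/4$. ∎

It remains to prove that traps exist. Fix a type. Let $\mathcal E_x$ be the event that $x$ is a trap of this type, and put

$$P=\mathbb P(\mathcal E_x),\qquad R(q)=\mathbb P(\mathcal E_x\cap\mathcal E_y)/P^2.$$

Let $\mathcal V_x$ be the event $\|c(x)\|\le\tau$ for types $\pm$, and the sure event for type $0$. Fix $\eta\in(0,1/4)$, and put $j=\lfloor n^{1/2-\eta/4}\rfloor$ and $l=\max(k-1-j,0)$. By (F2),

$$\log\pi_l=-\gamma k^2+o(k^2)+o(n). \tag{5.2}$$

LEMMA 5.3. *We have $P\ge\mathbb P(\mathcal V_x)\,2^{-p}\,\pi_l\,e^{-O(n^{1-b})}$. In particular, $\log(1/P)\le Cn\log n$.*

*Proof.* By (F1), the first $m-1$ rows of $J$ have least singular value at least $1/L$ with probability at least $1/2$. Given these rows, the last row lies within $\tau$ of their span with probability at least $e^{-C(k+1)\log n}$. These two events imply the conditions on $\sigma_1$ and $\sigma_2$.

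When its sign is chosen at random, $\lambda$ is uniform on the sphere and independent of the singular values. So condition (1) has probability at least $2^{-p-1}$. Given $J$, condition (3) has probability at least $b\,\mathbb P(\mathcal V_x)$.

Condition (2) concerns an independent GOE matrix of order $k+1$. Let $Q_l$ be its leading $l\times l$ block. Since $\log(1/\pi_l)=O(l^2)$, the Gaussian tail of the trace gives $\mathbb E[\operatorname{tr}Q_l\mid Q_l>0]\le Cl^{3/2}$. Shifting the density by $(D+2)\mathrm{Id}$ and using Jensen's inequality, we obtain

$$\mathbb P\big(Q_l\ge(D+2)\mathrm{Id}\big)\ge\pi_le^{-Cl^{3/2}}.$$

Require the remaining diagonal entries to exceed $D+2$, and the remaining off-diagonal entries to have modulus at most $1/(k+1)$. This has probability at least $e^{-C(j+2)(k+1)\log n}$. Together, these events imply condition (2). ∎

We first bound $R(q)$ for nearly orthogonal points.

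LEMMA 5.4. *If $|q|\le\log^{-2}n$, then $R(q)\le(1+o(1))\exp(Cnq^2/\log n)$, uniformly in $q$.*

*Proof.* The triples $(c,J,H)$ at orthogonal points are independent, so let $q\ne0$. Let $e\in x^\perp$ be a unit vector in the plane of $x$ and $y$. Standardize $(c,J,H)(x)$ in a basis adapted to $x^\perp=Re\oplus U$, and do the same at $y$.

Consider a coordinate at $x$ with $i$ derivatives in $U$ and $\alpha$ derivatives in the plane. It is correlated only with coordinates at $y$ that have the same constraint index and the same $U$-derivatives. If the latter has $\beta$ derivatives in the plane, the covariance is $O(|q|^{D-i-\alpha-\beta})$. Since $i+\alpha\le2$ and $i+\beta\le2$, this is $O(|q|^{D-2-(\alpha+\beta)/2})$.

The cross-covariance consists of blocks of order at most three. It therefore factors as $A_xWA_y$, where $\|W\|\le1$,

$$A_x^2=C|q|^{D-2}\,\mathrm{Id}_m\otimes(1\oplus T_e\oplus T_e^{\otimes2}),\qquad T_e=\mathrm{Id}+(|q|^{-1}-1)ee^T,$$

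and $A_y$ is defined in the same way. Let $\phi_s$ be the Hermite components of the indicator of $\mathcal E_x$. The Cauchy–Schwarz inequality and the symmetry between $x$ and $y$ give

$$\mathbb P(\mathcal E_x\cap\mathcal E_y)\le\sum_s\langle\phi_s,(A_x^2)^{\otimes s}\phi_s\rangle. \tag{5.3}$$

The event $\mathcal E_x$ is invariant under orthogonal transformations of $x^\perp$. We may therefore average the right side of (5.3) over a uniform unit vector $e\in x^\perp$. Let $\zeta$ be one coordinate of $e$. The operator $\mathbb E(ee^T)^{\otimes i}$ has the same norm as the integral operator with kernel $\langle e,e'\rangle^i$. By Schur's test, this norm is at most $\mathbb E|\zeta|^i$. Expanding the tensor power gives

$$\|\mathbb E\,T_e^{\otimes i}\|\le\mathbb E(1+|\zeta|/|q|)^i.$$

Each diagonal block of $(A_x^2)^{\otimes s}$ contains at most $2s$ factors $T_e$. Thus (5.3) is at most $\mathbb E\sum_s\rho^s\|\phi_s\|^2$, where

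$$\rho=C|q|^{D-4}(|q|+|\zeta|)^2\le C(q^2+\zeta^2)/\log^2n\le1.$$

Here we used $D\ge5$. By (F3) and Lemma 5.3,

$$R(q)\le\mathbb E\,P^{-2\rho}\le\mathbb E\exp\big(Cn(q^2+\zeta^2)/\log n\big).$$

The variables $\sqrt n\,\zeta$ are uniformly subgaussian, and the lemma follows. ∎

LEMMA 5.5. *Let $F(q)=(1-q^{2D})^{-n/2}$ for types $\pm$, and $F(q)=1$ for type $0$. For $|q|<1$,*

$$R(q)\le F(q)\,2^p\,\pi_l^{-1}e^{O(n^{1-b})}. \tag{5.4}$$

*If $1-q^2\ge n^{-1/2+\eta}$, then, with $\rho=|q|^{D-1}$,*

$$R(q)\le F(q)\,2^{2p\rho/(1+\rho)}e^{O(n^{1-b})}. \tag{5.5}$$

*Proof.* We treat the three independent parts in (2.3) in turn. Bounding the joint density of $c(x)$ and $c(y)$ by its maximum gives

$$\mathbb P(\mathcal V_x\cap\mathcal V_y)\le2F(q)\,\mathbb P(\mathcal V_x)^2.$$

Let $\Lambda_x$ be the event that the plane spanned by the two lowest eigenvectors of $J_U(x)J_U(x)^T$ contains a vector that is negative on $I$. On $\mathcal E_x$, the third eigenvalue of this matrix is at least $L^{-2}$, by interlacing. So $\lambda$ lies within $L\tau<1/L$ of the plane, and $\mathcal E_x\subset\Lambda_x$. A plane realizes at most $2p+1$ strict sign patterns on $I$. By sign symmetry and (F3),

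$$\mathbb P(\Lambda_x)\le(2p+1)2^{-p},\qquad\mathbb P(\Lambda_x\cap\Lambda_y)\le(2p+1)^2\,2^{-2p/(1+\rho)}.$$

Now condition on the parts of degree at most one. They determine $\lambda_x$ and $\lambda_y$ up to sign. Since $N_x\subset K$, the event $\mathcal E_x$ requires $\lambda_x\cdot H_U(x)$ to be positive definite on $N_x$. This has conditional probability at most $2\pi_l$. Multiplying the bounds for $\mathcal V_x\cap\mathcal V_y$, for $\Lambda_x$, and for this event, and using Lemma 5.3, gives (5.4).

For (5.5), suppose that $l>0$, since otherwise no bound on the Hessians is needed. Outside the negligible event of Lemma 3.3(ii), there are $l$-dimensional subspaces of $N_x$ and $N_y$ whose principal cosines are at most $n^{-\eta/8}$. The standardized restrictions of the two forms to these subspaces have cross-covariance of norm at most $n^{-\eta/4}$. By (F3), both are definite with conditional probability at most

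$$4\pi_l^{2/(1+n^{-\eta/4})}\le\pi_l^2e^{O(n^{1-b})}.$$

Multiply the three joint bounds and use Lemma 5.3. The negligible event contributes $o(1)$ to $R(q)$, because $P\ge e^{-Cn\log n}$. ∎

We can now estimate the second moment. Let $Z$ be the normalized volume of the set of traps of the chosen type. Then

$$\mathbb EZ=P,\qquad\frac{\mathbb EZ^2}{P^2}=\int_{-1}^1R(q)\,\omega(q)\,dq,$$

where $\omega(q)\le C\sqrt n(1-q^2)^{(n-2)/2}$ is the density of one coordinate on $S^n$. By Lemma 5.4, the range $|q|\le\log^{-2}n$ contributes at most $1+o(1)$.

Consider next the range in which $|q|>\log^{-2}n$ and $1-q^2\ge n^{-1/2+\eta}$. For all three types, (5.5) and $p\le n$ give

$$R(q)\omega(q)\le e^{O(n^{1-b})}\left(\frac{16^{\rho/(1+\rho)}}{1+q^2+\dots+q^{2D-2}}\right)^{n/2}. \tag{5.6}$$

With $s=\rho/(1+\rho)$, we have $\log(1+\frac72\rho)=\log(1+\frac52s)-\log(1-s)$. Its derivative in $s$ is

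$$(\tfrac25+s)^{-1}+(1-s)^{-1}\ge\tfrac{20}7>\log16.$$

So the numerator in (5.6) is at most $1+\frac72\rho\le1+\frac72q^4$. Also, $u^3+u^2-\frac52u+\frac{19}{20}>0$ on $[0,1]$. Taking $u=q^2$ shows that the denominator is at least $1+\frac72q^4+q^2/20$. The fraction is therefore at most $1-q^2/100$, and this range contributes $o(1)$. We have proved that

$$\frac{\mathbb EZ^2}{P^2}\le1+o(1)+\Omega,\qquad\Omega:=\int_{1-q^2<n^{-1/2+\eta}}R(q)\,\omega(q)\,dq. \tag{5.7}$$

The two thresholds come from the remaining term $\Omega$.

THEOREM 5.6. *Under Assumption* 2.1, *suppose that $D\ge5$ and $\liminf\Sigma_n>0$. For every $\epsilon>0$, w.h.p. both the number of infeasible local minimizers of $v$ and the number of components of the feasible set lie between $e^{n(\Sigma_n-\epsilon)}$ and $e^{n(\Sigma_n+\epsilon)}$. Each of these minimizers attracts an open set under* (2.2).

*Proof.* Here $k^2=O(n)$. The upper bounds follow from Lemma 3.2, (4.1), and Markov's inequality. The last assertion follows from nondegeneracy.

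For the lower bounds, take type $+$ or type $-$. Let $a$ be a large constant. Since $R\le1/P\le e^{Cn\log n}$, the range $1-q^2\le n^{-a}$ contributes at most $e^{-n\log n}$ to $\Omega$. In the rest of the range of $\Omega$,

$$F(q)\omega(q)\le n^{O(1)}(1+q^2+\dots+q^{2D-2})^{-n/2}=D^{-n/2}e^{o(n)}.$$

By (5.2) and (5.4), $\Omega\le e^{-n\Sigma_n+o(n)}$. Chebyshev's inequality and (5.7) now give $Z\ge P/2$ w.h.p.

Let $Z_2$ be the measure of the set of pairs of traps at distance at most $1/n$. Then $\mathbb EZ_2\le P^2\Omega$, so w.h.p. $Z_2\le P^2e^{-n(\Sigma_n-\epsilon/2)}$. Take a maximal $1/(2n)$-separated set of traps, and let $N$ be its cardinality. The traps can be partitioned into $N$ cells of diameter at most $1/n$. The Cauchy–Schwarz inequality gives $Z^2\le NZ_2$. Hence $N\ge e^{n(\Sigma_n-\epsilon)}$ w.h.p.

The balls of Lemma 5.2 around these $N$ points are disjoint. Type $+$ supplies the minimizers, and type $-$ supplies the components. ∎

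THEOREM 5.7. *Under Assumption* 2.1, *suppose that $D\ge5$ and $\limsup\Gamma_n<1$. Then w.h.p. there is a nonempty open set of blocked points. From this set, every Han–Powell trajectory satisfies $v\ge1/4$ for as long as it exists, whatever $f$ and $B$ are. If $I=\emptyset$, the same holds for Powell's modification, with any choice of $\mu(t)\in[0,1]$.*

*Proof.* Take type $0$, so that $F=1$. By (5.2), (5.4), and the bound on $\omega$,

$$\log\Omega\le\gamma k^2-\Big(\frac14-\frac\eta2\Big)n\log n+o(n\log n)=\frac{\Gamma_n-1+2\eta+o(1)}{4}\,n\log n.$$

For small $\eta$, this tends to $-\infty$. By (5.7), $Z>0$ w.h.p. Lemma 5.2(iii) and its proof give the conclusion. ∎

## 6. Concluding remarks.

For $D\ge5$ and any $\epsilon>0$, consider the range

$$(1+\epsilon)\,\frac{2n\log D-4p\log2}{\log3}\le(n-m)^2\le(1-\epsilon)\,\frac{n\log n}{\log3}.$$

In this range, Theorems 4.1 and 5.7 apply to the same random problem. W.h.p. the regularized flow approaches feasibility from almost every point, while the Han–Powell flow fails on an open set. So the advantage that [5, 13] illustrate by special examples holds here for typical problems.

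The results have three limits. First, they concern continuous trajectories, and a discrete method with long steps may jump out of a trap. Second, the open sets that we construct are very small. The thresholds govern convergence from almost every point, and we make no claim of failure from a typical point. Third, the existence of traps is proved only for $D\ge5$. For $D=2,3,4$, Theorems 4.1 and 4.2 hold, but we have not shown that they are sharp.
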